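# A Sharp Sparsity Boundary for Efficient Estimation of Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the common factors of a large approximate factor model can be estimated as accurately as if the loadings and the error covariance were known. Suppose the errors are Gaussian and serially independent, and each is correlated with at most $m_N=o(N)$ others, in unknown positions. Then this accuracy is uniformly attainable if and only if
$$m_N^2\log(e+N/T)=o\big(T\log(e+T/N)\big).$$
The same condition is necessary and sufficient for estimating the error covariance consistently in the spectral norm. Below this boundary an explicit two-step estimator is efficient and asymptotically normal, with no condition on the size of the nonzero covariances. When $m_N$ is of larger order than the boundary, the minimax loss of efficiency converges to the Kantorovich constant, and ordinary principal components attain it. The results extend to approximate sparsity and hold for all $N,T\to\infty$ with $(\log N)^3=o(T)$.

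## 1 Introduction

Large panels of macroeconomic and financial series are routinely summarized by a few estimated factors. The underlying model is
$$y_{it}=\lambda_i'f_t+u_{it},\qquad i\le N,\ t\le T,\tag{1.1}$$
where the $r\times1$ factors $f_t$, the loadings $\lambda_i$ and the errors $u_{it}$ are all unobserved. In the approximate factor model of Chamberlain and Rothschild (1983), the covariance $\Sigma$ of $u_t=(u_{1t},\dots,u_{Nt})'$ may be non-diagonal. If $\Sigma$ and the loadings were known, one would estimate $f_t$ by generalized least squares (GLS). Principal components analysis (PCA) only imitates ordinary least squares.

Bai and Liao (2012) proposed to recover the GLS gain by assuming that $\Sigma$ is sparse, and proved that their two-step estimator has the GLS variance. Their theorem requires a gap between the small and the large entries of $\Sigma$, only $O(N)$ large entries in total, and $\sqrt T\ll N\ll T^2$. When $N\asymp T$ it allows $o(T^{1/4}/\sqrt{\log T})$ nonzero entries in a row. This leaves open how much cross-sectional dependence is compatible with efficient estimation, and what should be done when there is more.

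This paper answers both questions for the Gaussian model. Let $m_N$ bound $\sum_{j\ne i}|\Sigma_{ij}|^q$ in every row, where $q\in[0,1]$, and put
$$\tau=\frac1N+\sqrt{\frac{\log(e+N/T)}{T\log(e+T/N)}}.\tag{1.2}$$
If $m_N\tau^{1-q}\to0$, we construct an estimator that is asymptotically equivalent to infeasible GLS. Otherwise no estimator is uniformly efficient (for $q=0$ we assume $m_N=o(N)$). If $m_N\tau^{1-q}\to\infty$ and the eigenvalues of $\Sigma$ range over $[c_1,c_2]$, the smallest worst-case mean squared error relative to GLS converges to $(c_1+c_2)^2/(4c_1c_2)$. PCA attains this value.

The boundary is present even when $T\gg N$, where the sample covariance of the errors would be consistent without any sparsity. The reason is that the part of $\Sigma$ on which the GLS gain depends can be imitated by a change of order $1/N$ in the loadings. In this range the logarithm also changes sides: more than $\sqrt T$ nonzero entries per row can be tolerated. We reach that level by replacing thresholding with a trigonometric correction.

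The theory of PCA in model (1.1) is due to Stock and Watson (2002) and Bai (2003). Choi (2012) and Bai and Li (2012) studied weighted and likelihood-based estimators; Barigozzi (2023) gives a review. The closest results with an unknown sparse $\Sigma$ are those of Bai and Liao (2012, 2013) and Li, Cheng, Fan and Wang (2018). For $q=0$ the last two require $m_N=o(\min\{N^{1/4},N^{-1/4}\sqrt{T/\log N}\})$ and $O(N)$ large entries. Barigozzi, Fresoli and Ruiz (2026) compare mean squared errors under correct and misspecified weights, and Zhu (2019) gives minimax rates in terms of factor strength. We know of no earlier necessary condition on sparsity for attaining the GLS variance of the factors.

Our arguments draw on the covariance estimation literature. We start from the principal orthogonal complement used in the POET estimator of Fan, Liao and Mincheva (2013), which is thresholded as in Bickel and Levina (2008). Thresholding below the universal level comes from Deshpande and Montanari (2016), who treated spiked covariances. Cai and Zhou (2012) found the spectral-norm minimax rate for observed errors when $N\ge T^{1+c}$ and $m_N$ is a logarithmic factor below our boundary, and we use their row-by-row testing scheme. The use of characteristic functions comes from Cai and Jin (2010) and Kotekal and Gao (2024); the latter found the analogous logarithmic gain for a location parameter with independent noise. We also use moment-matching priors, as in Cai and Low (2011), and cross-fitting, as in Chernozhukov et al. (2018).

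Section 2 defines the model and the efficiency criterion. Section 3 presents the two-step estimator, with an extension to dependent, non-Gaussian data. Section 4 gives the lower bounds and the main theorem, and Section 5 concludes. The appendix contains the proofs.

**Notation**

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $P_A$ for the projection onto the columns of $A$, and $\preceq$ for the semidefinite order. The entrywise product is $\circ$, and $\mathrm i=\sqrt{-1}$. Positive constants $c,C$ may change from line to line. "With probability approaching one" is abbreviated to wpa1.

## 2 Approximate Factor Models

### 2.1 The model

In matrix form, (1.1) is $Y=F\Lambda'+U$, where $Y$ is $T\times N$. The number of factors $r$ is fixed and known.

**Assumption 2.1.** (i) The $u_t$ are i.i.d. $N(0,\Sigma)$. The $f_t$ are i.i.d. $N(0,I_r)$ and independent of $U$.

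(ii) $N,T\to\infty$ and $(\log N)^3=o(T)$.

For fixed constants $0<c_1<c_2$ and $c_3\ge2\sqrt r$, the parameters satisfy
$$c_1I\preceq\Sigma\preceq c_2I,\qquad \max_i\|\lambda_i\|\le c_3,\qquad \Lambda'\Lambda/N\succeq c_3^{-1}I_r.\tag{2.1}$$

### 2.2 Conditional sparsity

Fix $q\in[0,1]$ and define $m(A)=\max_i\sum_{j\ne i}|A_{ij}|^q$, with $0^0=0$. The parameter space is
$$\Theta=\{(\Lambda,\Sigma):\ (2.1)\text{ holds and }m(\Sigma)\le m_N\}.$$
The case $q=0$ is exact sparsity, and $q=1$ bounds the absolute row sums. All limits are proved along arbitrary sequences of parameters, so they hold uniformly.

### 2.3 Efficiency

Let $J=\Lambda'\Sigma^{-1}\Lambda$. The infeasible GLS estimator is $F^*=Y\Sigma^{-1}\Lambda J^{-1}$, and the rows of $F^*-F$ are $N(0,J^{-1})$. The factors are identified up to rotation, so we assess a $T\times r$ estimator $\widehat F$ by
$$\ell(\widehat F)=\frac1{rT}\min_H\|(\widehat FH-F)J^{1/2}\|_F^2=\frac1{rT}\|(I-P_{\widehat F})FJ^{1/2}\|_F^2 .$$
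This is its mean squared error in units of the GLS error. *PCA with weight* $\Omega$ takes for $\widehat F$ the $r$ leading eigenvectors of $Y\Omega Y'$.

**Lemma 2.1.** *Suppose Assumption 2.1 and (2.1) hold.*

*(i) Every estimator satisfies $\ell(\widehat F)\ge1-o_p(1)$.*

*(ii) If $(1-b)\Sigma_0\preceq\Sigma\preceq(1+b)\Sigma_0$ for a nonrandom $\Sigma_0$ and a fixed $b\in(0,1)$, then PCA with weight $\Sigma_0^{-1}$ satisfies $\ell(\widehat F)\le(1-b^2)^{-1}+o_p(1)$.*

The constant in (ii) is the Kantorovich bound, familiar from the inefficiency of least squares (Bloomfield and Watson 1975). The minimax risk over a parameter set $\mathcal A$ is
$$\mathcal R(\mathcal A)=\inf_{\widehat F}\sup_{(\Lambda,\Sigma)\in\mathcal A}\mathbb E\min\{\ell(\widehat F),B\},$$
where the truncation level $B$ is any constant larger than the limits stated below. Efficient estimation over $\mathcal A$ is possible when $\mathcal R(\mathcal A)\to1$.

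## 3 Two-Step Estimation

Divide the dates into four consecutive quarters, which form two halves. Step one estimates $\Sigma$ from each half. Step two uses that estimate as the weight for the other half.

### 3.1 Step one: covariance estimation

Suppose $m_N\tau^{1-q}\to0$. Choose $\rho\to\infty$ so slowly that the bandwidth $h=\rho\tau$ satisfies
$$h\to0,\qquad m_Nh^{1-q}\to0.\tag{3.1}$$
Let $X$ be the data of one quarter, with $n+r$ rows, and let $\widehat P$ project onto the $r$ leading eigenvectors of $XX'$. The principal orthogonal complement is $R=X'(I-\widehat P)X/n$.

If $T\le\rho N$, we use soft thresholding:
$$\widehat\Sigma_{ij}=\operatorname{sign}(R_{ij})(|R_{ij}|-h)_+.\tag{3.2}$$

If $T>\rho N$, the bandwidth may lie below the noise level $T^{-1/2}$. We then aim at the smooth shrinkage rule $z\mapsto z-\sin(wz)/w$, for which the effect of Gaussian noise can be undone. Define
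$$\Phi_{ij}(w)=\exp\Big\{\mathrm iwR_{ij}+\frac{w^2R_{ii}R_{jj}}{2n}\Big\},\qquad \widehat\chi_i(w)=1-\frac1N\sum_j\operatorname{Re}\Phi_{ij}(w).$$
From the first quarter of the half, compute the largest $w_i\le1/h$ such that $\widehat\chi_i\le\rho^{-1/4}$ on $[0,w_i]$. From the second quarter, compute
$$\widehat\Sigma_{ij}=R_{ij}-\operatorname{Im}\Phi_{ij}(w_{ij})/w_{ij},\qquad w_{ij}=\min(w_i,w_j).\tag{3.3}$$
The choice of $w_i$ widens the bandwidth in the rows that are most distorted by removing the factors. In either case, if $\widehat\Sigma$ is not positive definite we replace it by $I$.

### 3.2 Step two: estimating the factors

Let $Y_k$ be the data of half $k=1,2$, and let $\widehat\Sigma_k$ be the step-one estimate from the other half. Let $\widehat P_k$ project onto the $r$ leading eigenvectors of $Y_k\widehat\Sigma_k^{-1}Y_k'$. Let $\widetilde F$ be the full-sample PCA estimator, with halves $\widetilde F_k$. We set
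$$\widehat F=\begin{pmatrix}\widehat P_1\widetilde F_1\\ \widehat P_2\widetilde F_2\end{pmatrix},\qquad \widehat\Lambda=Y'\widehat F(\widehat F'\widehat F)^{-1},\qquad\widehat J=\widehat\Lambda'\widehat\Sigma_1^{-1}\widehat\Lambda.\tag{3.4}$$
The role of $\widetilde F$ is to give the two halves a common rotation.

### 3.3 Asymptotic analysis

#### 3.3.1 Consistency

**Theorem 3.1.** *Under Assumption 2.1 and (3.1), $\|\widehat\Sigma-\Sigma\|=o_p(1)$ uniformly over $\Theta$.*

#### 3.3.2 Efficiency and limiting distribution

**Theorem 3.2.** *Under the same conditions, there is an $r\times r$ matrix $H$, invertible wpa1, such that*
$$\|\widehat FH-F^*\|_F^2=o_p(T/N).\tag{3.5}$$
*Hence $\ell(\widehat F)\to^p1$. For each $t$,*
$$J^{1/2}(H'\widehat f_t-f_t)\to^dN(0,I_r),\qquad(\widehat f_t-H'^{-1}f_t)'\widehat J(\widehat f_t-H'^{-1}f_t)\to^d\chi^2_r.$$

**Remark 3.1.** The proofs of Theorem 3.1, of (3.5) and of the limiting distributions condition on $F$. They use only that $F$ is independent of $U$, that $f_t=O_p(1)$, and that $T^{-1}\sum f_tf_t'$ over each quarter has eigenvalues in $[c,C]$ wpa1. The factors may therefore be dependent and non-Gaussian.

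#### 3.3.3 Dependent and non-Gaussian errors

Step two remains valid when the errors are weakly dependent.

**Assumption 3.1.** (i) $(f_t,u_t)$ is strictly stationary, with $\mathbb Eu_t=0$, $\mathbb Ef_tu_t'=0$, $\mathbb Ef_tf_t'=I_r$ and $\mathbb Eu_tu_t'=\Sigma$. All coordinates have uniformly bounded eighth moments.

(ii) The strong mixing coefficients satisfy $\alpha(k)\le C\exp(-k^{c})$.

(iii) $\operatorname{var}(u_s'u_t)\le CN$ for all $s,t$.

**Theorem 3.3.** *Suppose Assumption 3.1 and (2.1) hold, $N\to\infty$ and $N=o(T^2)$. Let $\widehat\Sigma_1$ and $\widehat\Sigma_2$ be any estimators computed from the last and the first quarter respectively, with $\|\widehat\Sigma_k-\Sigma\|=o_p(1)$. Then the estimator (3.4) satisfies (3.5).*

**Remark 3.2.** Under the conditions that Bai and Liao (2012, Theorem 3.1) use for consistency, POET has spectral-norm error $O_p((1+m_N)\omega_T^{1-q})$, where $\omega_T=N^{-1/2}+\sqrt{\log N/T}$ and $q<1$ (Fan et al. 2013, Theorem 3.1). If $T^{1+c}\le N\ll T^2$, then $\omega_T\asymp\tau$. In this range $m_N\tau^{1-q}\to0$ is therefore also sufficient for (3.5) in their setting. Our lower bounds apply there too, because the Gaussian model is a submodel.

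## 4 Lower Bounds

### 4.1 A local minimax bound

Beyond the boundary, efficiency fails around every parameter value. Let $(\Lambda_0,\Sigma_0)$ satisfy (2.1) and fix $b\in(0,1)$. Let $\mathcal N$ be the set of $(\Lambda,\Sigma)$ such that
$$\max_i\|\lambda_i-\lambda_{0i}\|\le\frac{c_2\sqrt{rc_3}}N,\qquad(1-b)\Sigma_0\preceq\Sigma\preceq(1+b)\Sigma_0,\qquad m(\Sigma-\Sigma_0)\le m_N.$$
Estimators may depend on $\Lambda_0$ and $\Sigma_0$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds.*

*(i) If $m_N\tau^{1-q}\to\infty$, then $\mathcal R(\mathcal N)\to(1-b^2)^{-1}$. PCA with weight $\Sigma_0^{-1}$ attains this limit.*

*(ii) If $\liminf m_N\tau^{1-q}>0$, and either $q>0$ or $m_N=o(N)$, then $\liminf\mathcal R(\mathcal N)>1$.*

**Remark 4.1.** The proof adds to $\Sigma_0$ a random sparse matrix whose conditional mean has low rank, and cancels that mean by a small change in the loadings. The GLS weights then depend on $Nr$ random signs that are almost invisible in the data. For diagonal $\Sigma_0$, part (i) says that correcting for heteroskedasticity alone is minimax.

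### 4.2 The boundary

We can now state the main result.

**Theorem 4.2.** *Suppose Assumption 2.1 holds.*

*(i) If $q>0$ or $m_N=o(N)$, the following are equivalent:*

- *(a) $m_N\tau^{1-q}\to0$;*
- *(b) $\mathcal R(\Theta)\to1$;*
- *(c) some estimator satisfies $\|\widehat\Sigma-\Sigma\|=o_p(1)$ uniformly over $\Theta$.*

*(ii) If $m_N\tau^{1-q}\to\infty$, then*
$$\mathcal R(\Theta)\to\frac{(c_1+c_2)^2}{4c_1c_2},$$
*and ordinary PCA attains this limit.*

### 4.3 Two examples

*Exact sparsity.* For $q=0$, the critical number of nonzero entries in a row is $1/\tau$. Its order is as follows.

| Shape of the panel | Critical $m_N$ |
|---|---|
| $N\ge T^{1+c}$ | $\sqrt{T/\log N}$ |
| $N\asymp T$ | $\sqrt T$ |
| $N^{1+c}\le T\le N^2/\log N$ | $\sqrt{T\log T}$ |
| $T\ge N^2/\log N$ | $N$ |

*Bounded row sums.* For $q=1$, condition (a) reads $m_N\to0$. The customary assumption that the absolute row sums of $\Sigma$ are bounded thus never suffices for efficient estimation, however large $T$ is.

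## 5 Conclusion

In the conditionally sparse Gaussian factor model, the quantity $m_N\tau^{1-q}$ decides whether estimating cross-sectional correlations pays. When it vanishes, the whole GLS gain can be recovered. When it diverges, no method improves on PCA in the worst case.

We have not computed the limit of $\mathcal R(\Theta)$ when $m_N\tau^{1-q}$ has a finite positive limit. The bandwidth uses a bound on $m_N$, through the requirement that $\rho$ diverge slowly. For dependent or non-Gaussian errors, the exact boundary outside the range of Remark 3.2 remains open.

## Appendix A. Proofs for generic estimators

We use Bernstein's inequality, its matrix version, and Gaussian concentration for Lipschitz functions. We also use the following standard facts (see Vershynin 2018). If $Z$ has $n$ independent $N(0,\Gamma)$ rows, then
$$\mathbb E\|Z\|^2\le C(n\|\Gamma\|+\operatorname{tr}\Gamma),\qquad\|ZZ'-(\operatorname{tr}\Gamma)I\|=O_p(\sqrt n\|\Gamma\|_F+n\|\Gamma\|).\tag{A.1}$$

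In Lemmas A.1 and A.2, $X=F\Lambda'+U$ denotes a quarter, a half or the full sample. For $cI\preceq\Omega\preceq CI$, put
$$A_\Omega=\Omega\Lambda(\Lambda'\Omega\Lambda)^{-1},\qquad G=XA_\Omega=F+UA_\Omega,$$
so that $\|A_\Omega\|\le CN^{-1/2}$. Let $\widehat P_\Omega$ project onto the $r$ leading eigenvectors of $X\Omega X'$.

**Lemma A.1.** *For nonrandom $\Omega$, $\|\widehat P_\Omega-P_G\|=o_p(N^{-1/2})$ and $\|P_G-P_F\|=O_p(N^{-1/2})$.*

*Proof.* The second claim follows from $\|G-F\|=O_p(\sqrt{T/N})$. For the first, let $B_\Omega=\Omega-A_\Omega\Lambda'\Omega$. Then $0\preceq B_\Omega\preceq\Omega$, $B_\Omega\Lambda=0$, and
$$X\Omega X'=G(\Lambda'\Omega\Lambda)G'+UB_\Omega U'.$$
Wpa1, the compression of this matrix to the span of $G$ has eigenvalues at least $cNT$. Its $(r+1)$th eigenvalue is at most $C\|U\|^2=o_p(NT)$. The $\sin\Theta$ theorem of Davis and Kahan (1970) bounds the distance between the projections by the residual divided by this gap:
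$$\|\widehat P_\Omega-P_G\|\le\frac C{NT}\|(I-P_G)UB_\Omega U'P_G\|.\tag{A.2}$$
The right side is unchanged if a multiple of $I$ is subtracted from $UB_\Omega U'$. By (A.1) it is $O_p((NT)^{-1/2}+N^{-1})$. ∎

For a quarter, let $\bar U=(I-P_F)U$ and $W=\bar U'\bar U/n$. Then $W=Z'Z/n$, where $Z$ has $n$ independent $N(0,\Sigma)$ rows. Let $M=I-P_\Lambda$.

**Lemma A.2.** *(i) $|R_{ij}-W_{ij}|\le(a_i+a_j)/\sqrt N$, where $\max_ia_i=O_p(1)$ and $\sum_ia_i^2=O_p(1+N/T)$.*

*(ii) If $N\le T$, then $\|R-MWM\|_F=O_p(N/T+1/N)$.*

*Proof.* (i) We have $(I-\widehat P)X=\bar U+D$, where $D=(P_F-\widehat P)X$ has rank at most $2r$. The columns of $X$ and $U$ are $O_p(\sqrt T)$ uniformly. By Lemma A.1, the columns of $D$ satisfy $\max_j\|D_j\|=O_p(\sqrt{T/N})$. Since
$$n(R-W)_{ij}=(\bar U_i+D_i/2)'D_j+(\bar U_j+D_j/2)'D_i,$$
we may take $a_i=\|P_D\bar U_i+D_i/2\|\max_j\|D_j\|\sqrt N/n$. The claims follow from $\sum_i\|P_D\bar U_i\|^2\le2r\|U\|^2=O_p(N+T)$.

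(ii) Let $S=X'X/n$, and let $I-\widehat M$ project onto its $r$ leading eigenvectors. Then $R=\widehat MS\widehat M$. Since $XM=UM$,
$$\|SM\|\le(\|\Lambda\|\|F'U\|+\|U\|^2)/n=O_p(N/\sqrt T+1).$$
The $r$ leading eigenvalues of $S$ are of order $N$ wpa1. Hence $D=\widehat M-M$ satisfies $\|D\|=\|(I-\widehat M)M\|\le C\|SM\|/N$. The matrix $R-MSM=DSD+DSM+MSD$ therefore has bounded rank and norm $O_p(N/T+1/N)$. Finally, $MSM-MWM=MU'P_FUM/n$ has rank at most $r$ and norm $O_p(N/T)$. ∎

**Lemma A.3.** *Let $W=Z'Z/n$, where $Z$ has $n$ independent $N(0,\Gamma)$ rows and $\|\Gamma\|\le c_2$. Let $g_{ij}=g_{ji}$ be piecewise smooth and 1-Lipschitz. Put $g(W)=(g_{ij}(W_{ij}))$ and $d_g=\max_i\sum_jg_{ij}'(W_{ij})^2$. Then*
$$\mathbb E\|g(W)-\mathbb Eg(W)\|\le\frac Cn\sqrt{(N+n)(\mathbb Ed_g+\log N)}.$$

*Proof.* We use the interpolation of Maurey and Pisier (Pisier 1986). Let $\widetilde Z$ be an independent copy of $Z$, and let $Z_\phi=Z\sin\phi+\widetilde Z\cos\phi$. The pair $(Z_\phi,\partial_\phi Z_\phi)$ has the law of $(Z,\widetilde Z)$. By Jensen's inequality and integration over $\phi\in[0,\pi/2]$, the left side is at most
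$$\frac\pi n\,\mathbb E\|D\circ(Z'\widetilde Z)\|,\qquad D_{ij}=g_{ij}'(W_{ij}).$$
Given $Z$, the entries of $Z'\widetilde Z$ form a centered Gaussian vector with covariance at most $c_2\|Z\|^2I$. Adding independent centered noise can only increase the expected norm. We may thus replace $Z'\widetilde Z$ by $\sqrt{c_2}\|Z\|\Xi$, where $\Xi$ has i.i.d. $N(0,1)$ entries.

For a fixed symmetric $D$, Theorem 3.1 of Bandeira and van Handel (2016) gives
$$\mathbb E\|D\circ\Xi\|\le C\Big(\max_i\big(\textstyle\sum_jD_{ij}^2\big)^{1/2}+\max_{i,j}|D_{ij}|\sqrt{\log N}\Big).$$
The Cauchy–Schwarz inequality and (A.1) complete the proof. ∎

**Proof of Lemma 2.1.** (i) Given $y_t$, the factor $f_t$ is normal with mean $(I+J)^{-1}\Lambda'\Sigma^{-1}y_t$ and variance $(I+J)^{-1}$. Hence
$$FJ^{1/2}=YA_*+\Xi(I+J^{-1})^{-1/2},\qquad A_*=\Sigma^{-1}\Lambda(I+J)^{-1}J^{1/2},$$
where $\Xi$ has i.i.d. $N(0,1)$ entries and is independent of $Y$. Put $a=\|(I-P_{\widehat F})YA_*\|_F^2/(rT)$ and expand the square in $\ell$. The term quadratic in $\Xi$ is $1+o_p(1)$. The cross term has conditional mean zero and variance at most $Ca/T$. Therefore
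$$\ell(\widehat F)=1+(1+o_p(1))\frac{\|(I-P_{\widehat F})YA_*\|_F^2}{rT}+o_p(1).\tag{A.3}$$

(ii) Let $\Omega=\Sigma_0^{-1}$, $S=\Omega^{1/2}\Sigma\Omega^{1/2}$ and $O=\Omega^{1/2}\Lambda(\Lambda'\Omega\Lambda)^{-1/2}$. By Lemma A.1, $\widehat P_\Omega G=F+UA_\Omega+o_p(\sqrt{T/N})$. Thus
$$\ell(\widehat F)\le r^{-1}\operatorname{tr}(O'SO\,O'S^{-1}O)+o_p(1).$$
The eigenvalues of $S$ lie in $[1-b,1+b]$, so $S+(1-b^2)S^{-1}\preceq2I$. Since $2-z\le1/z$ for $z>0$,
$$O'SO\preceq2I-(1-b^2)O'S^{-1}O\preceq[(1-b^2)O'S^{-1}O]^{-1}.$$
This is the matrix Kantorovich inequality (Marshall and Olkin 1990), and it gives the claim. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

Write $\sigma_{ij}=\Sigma_{ij}$. By (3.1),
$$s:=\max_i\sum_j\min(|\sigma_{ij}|,h)\le h+m_Nh^{1-q}\to0.$$
We repeatedly bound the spectral norm of a symmetric matrix by its largest absolute row sum.

#### B.1.1 The case $T\le\rho N$

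By (1.2),
$$Th^2/\log(e+N/T)\to\infty,\qquad Nh^2\to\infty.\tag{B.1}$$
Lemma A.2(i) then gives $\max_{i,j}|R_{ij}-W_{ij}|\le h/4$ wpa1. Let $g$ denote soft thresholding at $h$.

If $N\ge T^{5/4}$, then $Th^2/\log N\to\infty$, so $\max_{i,j}|R_{ij}-\sigma_{ij}|\le h$ wpa1. On this event $|g(R_{ij})-\sigma_{ij}|\le\min(|\sigma_{ij}|,2h)$, and $\|\widehat\Sigma-\Sigma\|\le2s$.

Now let $N<T^{5/4}$, and put $d=\max_i\#\{j:|W_{ij}|>h/2\}$. We first bound $\mathbb Ed$. At most $8s/h$ indices in a row have $|\sigma_{ij}|>h/8$. Regression on the $i$th column of $Z$ gives
$$W_{ij}=\sigma_{ij}W_{ii}/\sigma_{ii}+(W_{ii}/n)^{1/2}\zeta_{ij},$$
where $(\zeta_{ij})_j$ is centered Gaussian with covariance at most $c_2I$. Outside an event of probability $Ne^{-cn}$, we have $W_{ii}\le2\sigma_{ii}$ for all $i$. Then $|\sigma_{ij}|\le h/8$ and $|W_{ij}|>h/2$ imply $|\zeta_{ij}|>2x$, where $x=h\sqrt{n/(2c_2)}/8\to\infty$.

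The number of such $j$ is at most $\sum_j(|\zeta_{ij}|-x)_+^2$. This sum has mean at most $CNe^{-cx^2}$, and its square root is 1-Lipschitz in $(\zeta_{ij})_j$. Gaussian concentration and a union bound over $i$ give
$$\mathbb Ed\le C(1/h+\log N+Ne^{-cTh^2}).$$
By (B.1), $1/h=o(\sqrt{\min(N,T)})$ and $(1+N/T)^2e^{-cTh^2}\to0$. Since $N<T^{5/4}$,
$$(\mathbb Ed+\log N)(N^{-1}+T^{-1}+NT^{-2})\to0.\tag{B.2}$$

We split the error into three parts. First, $g(R_{ij})=g(W_{ij})=0$ whenever $|W_{ij}|\le h/2$, wpa1. By Lemma A.2(i) and (B.2),
$$\|g(R)-g(W)\|_F^2\le4d\sum_ia_i^2/N=o_p(1).$$
Second, $\|g(W)-\mathbb Eg(W)\|=o_p(1)$ by Lemma A.3 and (B.2). Third, $g$ is odd and 1-Lipschitz, and $(W_{ii}/n)^{1/2}\zeta_{ij}$ is symmetric, so $|\mathbb Eg(W_{ij})|\le|\sigma_{ij}|$. Together with $|g(z)-z|\le h$, this gives $|\mathbb Eg(W_{ij})-\sigma_{ij}|\le\min(2|\sigma_{ij}|,h)$. Hence $\|\mathbb Eg(W)-\Sigma\|\le2s$.

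#### B.1.2 The case $T>\rho N$

Put $\epsilon=(N/T+1/N)^{1/2}$. By (1.2),
$$\frac1h\le\frac N\rho,\qquad\frac1{Th^2}\le\rho^{-2}\min\{\log(e+T/N),N^2/T\}=o(\log(1/\epsilon)).$$
Let $\psi$ denote any quantity of the form $C\exp\{C/(Th^2)\}$. Then $\psi=\epsilon^{-o(1)}\le N^{o(1)}$. For large $N$ we have $\rho\le N$ and $\epsilon^2\le2/\rho$, so
$$\psi\big(\epsilon+\sqrt{\log N/N}\big)=o(\rho^{-1/4}).\tag{B.3}$$

Let $\bar W=MWM$ and $\Gamma=M\Sigma M=\Sigma-K$. With $L=\Lambda(\Lambda'\Lambda)^{-1/2}$ and $A=(I-P_\Lambda/2)\Sigma L$, we have $K=AL'+LA'$. Writing $\kappa_i$ for the norm of the $i$th row of $A$,
$$|K_{ij}|\le C(\kappa_i+\kappa_j)/\sqrt N,\qquad\sum_i\kappa_i^2\le C.\tag{B.4}$$

Define $\Phi^0_{ij}(w)=\exp\{\mathrm iw\bar W_{ij}+w^2\Gamma_{ii}\Gamma_{jj}/(2n)\}$, $\Delta=R-\bar W$ and $e_i=|R_{ii}-\Gamma_{ii}|$. By Lemma A.2(ii), $\|\Delta\|_F=O_p(\epsilon^2)$, and therefore $\sum_ie_i^2=O_p(\epsilon^2)$. Wpa1, for all $i,j$ and $w\le1/h$,
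$$|\Phi_{ij}-\Phi^0_{ij}|\le\psi(w|\Delta_{ij}|+e_i+e_j),\qquad\frac{|\operatorname{Im}(\Phi_{ij}-\Phi_{ij}^0)|}w\le\psi\big(|\Delta_{ij}|+(e_i+e_j)|\bar W_{ij}|\big).\tag{B.5}$$

Let $\gamma=\Gamma_{ij}$ and $v=(\Gamma_{ii}\Gamma_{jj})^{1/2}$. Then $n\bar W_{ij}$ is a difference of independent $\chi_n^2$ variables with coefficients $(v\pm\gamma)/2$. Hence
$$\mathbb Ee^{\mathrm iw\bar W_{ij}}=\big(1-\mathrm iw(v+\gamma)/n\big)^{-n/2}\big(1+\mathrm iw(v-\gamma)/n\big)^{-n/2}.$$
This number has log-modulus $-w^2(v^2+\gamma^2)/(2n)+O(w^4/n^3)$ and argument $w\gamma(1+O(w^2/n^2))$. It follows that
$$|\mathbb E\Phi_{ij}^0-e^{\mathrm iw\gamma}|\le\psi\Big(\gamma^2+\frac1{\sqrt T}\Big),\qquad\frac{|\operatorname{Im}\mathbb E\Phi^0_{ij}-\sin w\gamma|}w\le\psi\Big(\frac{\gamma^2}{\sqrt T}+\frac{|\gamma|}T\Big).\tag{B.6}$$

**Lemma B.1.** *Let $b_i=\rho^{1/8}(N^{-1}\sum_jK_{ij}^2)^{1/2}$. Wpa1, for all $i$,*
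$$\frac1N\sum_j\min(1,w_i^2K_{ij}^2)\le C\rho^{-1/4},\qquad\frac1{w_i}\le\max(h,b_i).$$

*Proof.* Let $\chi_i(w)=N^{-1}\sum_j(1-\cos wK_{ij})$. We claim that
$$\max_i\sup_{w\le1/h}|\widehat\chi_i(w)-\chi_i(w)|=o_p(\rho^{-1/4}).\tag{B.7}$$
We make four replacements in $\widehat\chi_i$. By (B.5), replacing $\Phi$ by $\Phi^0$ costs $\psi\,O_p(\epsilon^2/(h\sqrt N)+\epsilon)=O_p(\psi\epsilon)$.

Next we replace $\Phi^0$ by its mean. The set $\{\|Z\|\le C\sqrt n\}$ has probability at least $1-e^{-n}$. On it, $N^{-1}\sum_j\operatorname{Re}\Phi^0_{ij}(w)$ is Lipschitz in $Z$ with constant $\psi w/\sqrt{Nn}\le\psi/\sqrt N$, and in $w$ with constant $\psi$. Extend it to all $Z$ with the same Lipschitz constant and the same bound $\psi$; this changes its mean by at most $\psi e^{-n}$. Gaussian concentration and a union bound over $i$ and a grid of mesh $1/N$ in $w$ show that the cost is $O_p(\psi\sqrt{\log N/N})$.

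By (B.6) and $\sum_j\Gamma_{ij}^2\le C$, replacing the mean by $e^{\mathrm iw\Gamma_{ij}}$ costs at most $\psi\epsilon$. Finally, replacing $\Gamma_{ij}$ by $-K_{ij}$ costs at most $2s/(Nh)\le2s/\rho$. Now (B.3) gives (B.7).

Wpa1, therefore, $\chi_i\le2\rho^{-1/4}$ on $[0,w_i]$. Averaging over this interval and using $1-\sin(z)/z\ge c\min(1,z^2)$ proves the first inequality. If $w_i<1/h$, then $\widehat\chi_i(w_i)=\rho^{-1/4}$ by continuity. Hence $\rho^{-1/4}/2\le\chi_i(w_i)\le w_i^2\sum_jK_{ij}^2/(2N)$, which proves the second. ∎

Condition on the first quarter, so that the $w_{ij}$ are fixed and satisfy Lemma B.1. By (3.3),
$$\widehat\Sigma_{ij}-\sigma_{ij}=(R_{ij}-\Gamma_{ij})-\frac{\operatorname{Im}\Phi_{ij}(w_{ij})-\sin w_{ij}\Gamma_{ij}}{w_{ij}}-\Big(K_{ij}-\frac{\sin w_{ij}K_{ij}}{w_{ij}}\Big)-\frac{\sin w_{ij}\Gamma_{ij}+\sin w_{ij}K_{ij}}{w_{ij}}.$$
We bound the spectral norms of these four matrices in turn.

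The first is at most $\|\Delta\|+\|W-\Sigma\|=O_p(\epsilon)$.

For the second, pass from $\Phi$ to $\Phi^0$, then to $\mathbb E\Phi^0$, and then to the sine. The first difference has Frobenius norm $O_p(\psi\epsilon)$ by (B.5), because the rows of $\bar W$ have norm at most $\|\bar W\|=O_p(1)$. The next is $O_p(\psi\sqrt{N/T})$ by Lemma A.3, applied to $\psi$-Lipschitz functions. The last has absolute row sums at most $\psi\epsilon$ by (B.6). All three vanish by (B.3).

For the third, use $|z-\sin z|\le2|z|\min(1,|z|)$, (B.4), and $w_{ij}\le w_i$. By symmetry and Lemma B.1, its squared Frobenius norm is at most
$$C\sum_i\kappa_i^2\,\frac1N\sum_j\min(1,w_i^2K_{ij}^2)\le C\rho^{-1/4}.$$

Since $\Gamma_{ij}=\sigma_{ij}-K_{ij}$, the entries of the fourth are bounded by
$$2\min(|\sigma_{ij}|,1/w_{ij})\le2\min(|\sigma_{ij}|,h)+2(b_i+b_j)1\{|\sigma_{ij}|>h\}.$$
The first part has norm at most $2s$. The second has squared Frobenius norm at most $C(s/h)\sum_ib_i^2\le Cs\rho^{-3/4}$. This proves Theorem 3.1. ∎

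### B.2 Proof of Theorem 3.2

A subscript $k$ restricts a matrix to half $k$. Write $\widehat A_k=A_{\widehat\Sigma_k^{-1}}$.

**Lemma B.2.** *Suppose the eigenvalues of $F_k'F_k/T$ lie in $[c,C]$ wpa1, and that:*

*(a) $\|U_k(\widehat A_k-A_{\Sigma^{-1}})\|_F=o_p(\sqrt{T/N})$;*

*(b) $\|F_k'U_k(A_I-A_{\Sigma^{-1}})\|=o_p(T/\sqrt N)$;*

*(c) the conclusions of Lemma A.1 hold for $(Y,I)$ and for $(Y_k,\widehat\Sigma_k^{-1})$.*

*Then (3.5) holds.*

*Proof.* Write $\approx$ for equality up to $o_p(\sqrt{T/N})$ in Frobenius norm. Let $G^0=YA_I$ and $G_k=Y_k\widehat A_k$. Define $H$ by $\widetilde FH=P_{\widetilde F}G^0$. By (c), $\widetilde FH\approx G^0$ and
$$\widehat F_kH\approx P_{G_k}G^0_k=G_k+P_{G_k}(G_k^0-G_k).$$
By (a), $G_k\approx F_k^*$. Also $G_k^0-F_k^*=U_k(A_I-A_{\Sigma^{-1}})=O_p(\sqrt{T/N})$. By (c) and then (b),
$$P_{G_k}(G^0_k-G_k)\approx P_{F_k}U_k(A_I-A_{\Sigma^{-1}})\approx0.$$
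Thus $\widehat FH\approx F^*$. In particular $\widehat FH$ has rank $r$ wpa1, so $H$ is invertible. ∎

Given $F$, the estimate $\widehat\Sigma_k$ is independent of $U_k$. Its consistency gives $\|\widehat A_k-A_{\Sigma^{-1}}\|=o_p(N^{-1/2})$. Conditional second moments give (a) and (b), and Lemma A.1, applied conditionally, gives (c). This proves (3.5), and with Lemma 2.1(i) it gives $\ell(\widehat F)\to^p1$. Up to this point the argument applies to any consistent $\widehat\Sigma_k$ computed from the other half.

Let $D=\widehat FH-F^*$, and let $Q$ be the quarter containing $t$. Take an orthogonal matrix $O$ with $OF_Q=F_Q$. Replacing $U_Q$ by $OU_Q$ preserves the conditional law of the data, leaves $\widehat\Sigma_1$ and $\widehat\Sigma_2$ unchanged, and turns $D_Q$ into $OD_Q$. Averaging over $O$ shows that row $t$ of $(I-P_{F_Q})D_Q$ is $O_p(\|D\|_F/\sqrt T)$. Row $t$ of $P_{F_Q}D_Q$ has norm at most $C\|f_t\|\|D\|_F/\sqrt T$. Hence $H'\widehat f_t=f_t^*+o_p(N^{-1/2})$, which gives the normal limit.

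Finally, $\widehat\Lambda H'^{-1}$ is the coefficient in the regression of $Y$ on $\widehat FH$. Since $\|Y-\widehat FH\Lambda'\|=O_p(\sqrt N+\sqrt T)$, we get $\|\widehat\Lambda H'^{-1}-\Lambda\|=o_p(\sqrt N)$. Thus $H^{-1}\widehat JH'^{-1}=J+o_p(N)$, which gives the $\chi_r^2$ limit. ∎

### B.3 Proof of Theorem 3.3

We verify the conditions of Lemma B.2. Davydov's inequality bounds the covariance of two variables that are $k$ dates apart by $C\alpha(k)^{1/2}$ times the product of their $L^4$ norms. It gives $F_k'F_k/T\to^pI_r/2$, $\mathbb E\|U_k'F_k\|_F^2\le CNT$ and $\|\mathbb EUU'\|\le CN$. With Assumption 3.1(iii), $\|U\|^2=O_p(N+T\sqrt N)$.

For (a), let $D=\sqrt N(\widehat A_k-A_{\Sigma^{-1}})$, set to zero on the vanishing event that its Frobenius norm exceeds one. It depends only on dates at least $T/5$ away from half $k$. For $t$ in that half,
$$\mathbb E\|D'u_t\|^2\le c_2\mathbb E\|D\|_F^2+CN^2\alpha(\lfloor T/5\rfloor)^{1/2}\to0.$$

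For (b), let $a$ be a nonrandom unit vector. The variables $f_tu_t'a$ are centered and bounded in $L^{8/5}$. Truncation and Davydov's inequality show that their average is $o_p(1)$.

For (c), condition (a) gives $\|G-F\|=O_p(\sqrt{T/N})$, and hence the bound on $P_G-P_F$. It also gives $\|U'P_G\|=O_p(\sqrt N+\|U\|/\sqrt N)$. Inequality (A.2) does not use normality, so
$$\|\widehat P_\Omega-P_G\|\le\frac{C\|U\|\|U'P_G\|}{NT}=O_p\Big(\frac1T+\frac1{T^{1/2}N^{1/4}}+\frac1N\Big)=o_p(N^{-1/2}).\qquad∎$$

## Appendix C. Proofs for Section 4

### C.1 The prior

**Lemma C.1.** *Let $k$ be odd and $0<\mu\le x/2$. There is a random variable $e$ such that $|e|\le kx$, $\mathbb Ee^p=0$ for all odd $p\le k$, and*
$$P(e\ne-\mu)\le C\mu/x,\qquad\mathbb E|e|\le C\mu,\qquad\mathbb Ee^2\le C\mu x,$$
*where $C$ is an absolute constant.*

*Proof.* For a polynomial $p$ of degree at most $3k$, Bernstein's inequality for derivatives gives
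$$|p(\mu)-p(-\mu)|\le\frac{7\mu}x\max_{|y|\le kx}|p(y)|.$$
By the Hahn–Banach and Riesz theorems, the functional $p\mapsto p(\mu)-p(-\mu)$ is represented by a signed measure $\zeta_0$ on $[-kx,kx]$ of total variation at most $7\mu/x$. We may replace $\zeta_0$ by its odd part.

Define $Q(kx\sin\phi)=\{\sin(k\phi)/(k\sin\phi)\}^2$. This is an even polynomial of degree $2k-2$. It satisfies $0\le Q(y)\le\min(1,x^2/y^2)$ on the interval, and $Q(\mu)\ge4/\pi^2$. The odd measure $\zeta=Q\zeta_0/Q(\mu)$ represents the same functional on polynomials of degree at most $k$.

The positive part $\zeta_+$ therefore satisfies $\int p\,d\zeta_+=p(\mu)$ for odd polynomials of degree at most $k$. It also satisfies $\int|y|^jd\zeta_+\le C\mu x^{j-1}$ for $j=0,1,2$. Add a unit mass at $-\mu$ to $\zeta_+$ and normalize to obtain the law of $e$. ∎

Every subsequence has a further subsequence along which one of the following holds:

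- (I) $N\tau$ is bounded;
- (II) $N/T\to\infty$;
- (III) $N\tau\to\infty$ and $N=O(T)$.

It suffices to prove the lower bounds along such subsequences.

Fix $\beta\in(0,b)$, and let $\theta=(\theta_{il})$ be an $N\times r$ matrix of independent uniform signs. Put $J_0=\Lambda_0'\Sigma_0^{-1}\Lambda_0$, $S_0=\Lambda_0\Lambda_0'+\Sigma_0$, and
$$L=\Lambda_0J_0^{-1/2},\qquad V=\theta/\sqrt{\operatorname{tr}\Sigma_0^{-1}},\qquad\Lambda=\Lambda_0-\beta VJ_0^{-1/2}.$$
These loadings satisfy the constraint in $\mathcal N$, and
$$\Lambda\Lambda'=\Lambda_0\Lambda_0'-\beta(VL'+LV')+\beta^2VJ_0^{-1}V'.$$
The error covariance will be
$$\Sigma=\Sigma_0+\beta(VL'+LV')+\Delta,\qquad\text{so that}\qquad\operatorname{cov}(y_t)=S_0+\Delta+\beta^2VJ_0^{-1}V'.\tag{C.1}$$

In case (I), take $\Delta=-\beta^2VJ_0^{-1}V'$. The law of $Y$ then does not depend on $\theta$. The entries of $\Sigma-\Sigma_0$ are at most $C\beta/N$, so
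$$m(\Sigma-\Sigma_0)\le C\beta^qN^{1-q}\le C\beta^q\tau^{q-1}.\tag{C.2}$$

In cases (II) and (III), fix a small $\varepsilon>0$. Put $x=\varepsilon\tau$ and $\mu=\beta/N$, and let $k$ be the smallest odd integer with $k\ge\log(e+T/N)$. Here $N\tau\to\infty$, so the second term of (1.2) dominates. Using $(\log N)^3=o(T)$, we obtain
$$\mu/x\to0,\qquad T/N^2\to0,\qquad kx\log N\to0,\qquad T(x^2/N+k^2x^3)\to0.\tag{C.3}$$
Let $e_{ijl}$ be independent copies of the variable in Lemma C.1, independent of $\theta$. The numbers $d_{jl}=NL_{jl}/\sqrt{\operatorname{tr}\Sigma_0^{-1}}$ are bounded. Set $\Delta_{ii}=0$ and
$$\Delta_{ij}=\sum_{l\le r}(\theta_{il}d_{jl}e_{ijl}+\theta_{jl}d_{il}e_{jil}),\qquad i\ne j.$$

For $i\ne j$, the entry $(\Sigma-\Sigma_0)_{ij}$ is the same sum with each $e$ replaced by $e+\mu$. By Lemma C.1, Bernstein's inequality and (C.3), wpa1 every row of $\Sigma-\Sigma_0$ has at most $C\beta/x$ nonzero off-diagonal entries, with absolute sum at most $C\beta$. Hölder's inequality then gives
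$$m(\Sigma-\Sigma_0)\le C\beta(\varepsilon\tau)^{q-1}.\tag{C.4}$$
The matrix Bernstein inequality gives $\|\Delta\|=O_p(\sqrt{x\log N}+kx\log N)=o_p(1)$.

In all three cases $\|\Delta\|=o_p(1)$, and
$$L'\Sigma_0^{-1}L=I_r,\qquad V'\Sigma_0^{-1}V\to^pI_r,\qquad V'\Sigma_0^{-1}L\to^p0.\tag{C.5}$$
Hence $\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|\le\beta+o_p(1)$. It follows that $(\Lambda,\Sigma)\in\mathcal N$ wpa1 whenever the relevant bound, (C.2) or (C.4), is at most $m_N$.

### C.2 The signs cannot be recovered

Fix $\delta\in(0,c_1)$. In cases (II) and (III), generate the data as $Y=Y^0+\eta$. The matrix $Y^0$ has i.i.d. $N(0,S_0-\delta I)$ rows and is independent of $\eta$ and of the prior variables. Given those variables, $\eta$ has i.i.d. $N(0,\delta I+\Delta+\beta^2VJ_0^{-1}V')$ rows. On the vanishing event $\|\Delta\|>\delta/4$ we use $N(0,\delta I)$ instead. In case (I), put $Y^0=Y$ and $\eta=0$. Define
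$$\gamma_N=\max_{i,l}\mathbb E\big|\mathbb E(\theta_{il}\mid\eta,\text{ all other signs})\big|.$$

**Lemma C.2.** *For all sufficiently small $\varepsilon$, $\limsup\gamma_N\le C_\delta\varepsilon$. Neither $C_\delta$ nor the admissible range of $\varepsilon$ depends on $\beta$.*

*Proof.* In case (I), $\gamma_N=0$. In the other cases fix $(i,l)$; all bounds will be uniform in this pair. The quantity to be bounded is the supremum of $\mathbb E(\theta_{il}\phi)$ over functions $|\phi|\le1$ of the observations. It increases when more is observed. It changes by $o(1)$ when the joint law changes by $o(1)$ in total variation.

Since $\|VJ_0^{-1}V'\|_F=O(1/N)$, dropping this term from the covariance of $\eta$ costs $O(T/N^2)=o(1)$ in Kullback–Leibler divergence. We drop it and divide the covariance by $\delta$, letting constants depend on $\delta$. We also reveal the collection $\mathcal F$ of all prior variables except $\theta_{il}$ and $(e_{ijl})_j$.

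The off-diagonal part of column $i$ of $\Delta/\delta$ is $a+\theta_{il}z$. Here $a$ is $\mathcal F$-measurable, and the $z_j=d_{jl}e_{ijl}/\delta$ are independent. Let $X$ be the rescaled $\eta$ without column $i$. Its rows have an $\mathcal F$-measurable covariance, which we denote by $G^{-1}$. Since $\mathbb E\|a\|^2+\mathbb E\|z\|^2\le Cx\to0$, we may assume $\|a\|\le1/4$ and $\|G\|\le4/3$.

Given $X$ and the prior variables, column $i$ has the law
$$N\big(XG(a+\theta_{il}z),\ vI_T\big),\qquad v=v_0-2\theta_{il}a'Gz-z'Gz,\qquad v_0=1-a'Ga.$$
We subtract the known vector $XGa$. By Lemma C.1,
$$\mathbb E(a'Gz)^2\le Cx^2/N,\qquad\operatorname{var}(z'Gz\mid\mathcal F)\le C(x^2/N+k^2x^3).$$
Both are $o(1/T)$ by (C.3). Changing $v$ by $o_p(T^{-1/2})$ costs $o(1)$ in total variation. We may therefore replace $v$ either by $v_0-z'Gz$ or by $\bar v=\mathbb E(v\mid\mathcal F)$.

*Case (II).* Use $v_0-z'Gz$, and condition $z$ on $\|z\|\le1/2$, which holds wpa1. Given $\mathcal F$, $\theta_{il}$ and $z$, the observed rows are i.i.d. centered normal with covariance
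$$\begin{pmatrix}G^{-1}&\theta_{il}z\\ \theta_{il}z'&v_0\end{pmatrix}.$$
Centered normal densities $p_0,p_1,p_2$ with covariances $I$, $I+D_1$, $I+D_2$, where $\|D_j\|<1$, satisfy $\int p_1p_2/p_0=\det(I-D_1D_2)^{-1/2}$. For either sign, the $\chi^2$-divergence of the mixture over $z$ from the law with $z=0$ thus satisfies
$$1+\chi^2=\mathbb E(1-z'G\widetilde z/v_0)^{-T},$$
where $\widetilde z$ is an independent copy of $z$. For a symmetric matrix $A$ and an integer $p\ge1$,
$$\mathbb E(z'A\widetilde z)^p=\langle\mathbb Ez^{\otimes p},A^{\otimes p}\mathbb Ez^{\otimes p}\rangle\le\|A\|^p\,\mathbb E(z'\widetilde z)^p.$$
The power series of $(1-u)^{-T}$ has positive coefficients, and $\|G/v_0\|\le2$. Hence
$$1+\chi^2\le\mathbb E(1-2z'\widetilde z)^{-T}\le\mathbb E\exp\Big(4T\sum_j|z_j\widetilde z_j|\Big)\le(1+o(1))\exp\Big(\frac{CT}Ne^{CTx^2}\Big).$$
The last step removes the conditioning and uses independence, $\mathbb E|z_j|\le C/N$, and $k=3$. Since $Tx^2\le2\varepsilon^2\log(N/T)$, we get $\chi^2\to0$ for small $\varepsilon$. Thus $\gamma_N\to0$.

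*Case (III).* Use $\bar v$. Wpa1, $\|XG\|^2\le C_1T\bar v$ for some constant $C_1$. On this event the observation $N(\theta_{il}XGz,\bar vI)$ can be generated from one with law $N(\theta_{il}z,I/(C_1T))$, by multiplying by $XG$ and adding independent noise. It therefore suffices to treat independent observations $\theta_{il}\xi_j+N(0,1)$, where $\xi_j=\sqrt{C_1T}z_j$. Since $T\tau^2\le C/k$,
$$\xi_j^2\le C\varepsilon^2k,\qquad\mathbb E|\xi_j|\le C\sqrt T/N,\qquad\mathbb E\xi_j^2\le C\sqrt T/N\to0.$$

Let $p_\pm$ be the densities of $\pm\xi_j+N(0,1)$, and let $\varphi$ be the standard normal density. By Jensen's inequality, $p_-\ge\varphi e^{-\mathbb E\xi_j^2/2}\ge\varphi/2$. The Hermite expansion and the vanishing moments give, for small $\varepsilon$,
$$\int\frac{(p_+-p_-)^2}{p_-}\le8\sum_{p>k,\ p\text{ odd}}\frac{(\mathbb E\xi_j^p)^2}{p!}\le\frac{CT}{N^2}\sum_{p\ge k}\frac{(C\varepsilon^2k)^p}{p!}\le\frac{CT}{N^2}(C\varepsilon^2)^k.$$
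Sum over $j$ and use $T/N\le e^k$. The Kullback–Leibler divergence between the laws for the two signs is at most $C\varepsilon^2$. Pinsker's inequality completes the proof. ∎

### C.3 Proof of Theorem 4.1

The upper bound in (i) is Lemma 2.1(ii). For the lower bounds, draw the parameters from the prior and let $\widehat F$ be any estimator. We bound the excess term in (A.3) from below.

By (C.1) and (C.5), $\Sigma\Sigma_0^{-1}(L-\beta V)=(1-\beta^2)L+o_p(1)$. Hence $J=J_0/(1-\beta^2)+o_p(N)$ and
$$A_*=(1-\beta^2)^{-1/2}\Sigma_0^{-1}(L-\beta V)+o_p(1).$$
Let $\Pi=I-\Sigma_0^{-1}LL'$ and $A=\Pi\Sigma_0^{-1}V$. Then $\Lambda_0'\Pi=0$, $A'\Sigma_0A\to^pI_r$, and
$$\Pi A_*=-\beta(1-\beta^2)^{-1/2}A+o_p(1).$$
By (C.1), the covariance of $y_t$ compressed to the kernel of $\Lambda_0'$ is that of $\Sigma_0$, up to $o_p(1)$. The remainder in the last display lies in this kernel and depends only on the parameters. Its product with $Y$ is therefore $o_p(\sqrt T)$. Likewise $\|YA\|_F^2/(rT)\to^p1$.

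Let $P_1$ project onto the columns of $\widehat F$ and $Y\Sigma_0^{-1}L$. It is a function of $Y$ and has rank at most $2r$. Since $(I-P_1)YA_*=(I-P_1)Y\Pi A_*$, equation (A.3) gives
$$\ell(\widehat F)\ge1+\frac{\beta^2}{1-\beta^2}(1-\nu)-o_p(1),\qquad\nu=\min\Big\{1,\frac{\|P_1YA\|_F^2}{rT}\Big\}.\tag{C.6}$$

It remains to bound $\mathbb E\nu$. First, $\mathbb E\|\eta A\|_F^2\le C\delta T$. Next, column $l$ of $Y^0A$ equals $Z\theta_l/\sqrt N$, where $\theta_l$ is column $l$ of $\theta$ and
$$Z=Y^0\Pi\Sigma_0^{-1}\sqrt{N/\operatorname{tr}\Sigma_0^{-1}}.$$
The matrix $Z$ is independent of $(\theta,\eta)$. Its rows are i.i.d. Gaussian with covariance at most $CI$, because $\Lambda_0'\Pi=0$.

Let $\Psi=\mathbb E(\theta_l\theta_l'\mid\eta)/N$, which has trace one. For $i\ne j$ we have $\mathbb E|\mathbb E(\theta_{il}\theta_{jl}\mid\eta)|\le\gamma_N$. Hence $\mathbb E\|\Psi\|_F^2\le\gamma_N+1/N$. Conditioning on $(Y^0,\eta)$ and then using (A.1),
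$$\frac1N\mathbb E\|P_1Z\theta_l\|^2=\mathbb E\operatorname{tr}(P_1Z\Psi Z')\le2r\,\mathbb E\|Z\Psi^{1/2}\|^2\le C\big(T\sqrt{\gamma_N+1/N}+1\big).$$
By Lemma C.2, $\limsup\mathbb E\nu\le C(\delta+\sqrt{C_\delta\varepsilon})$, where $C$ does not depend on $\beta$, $\delta$ or $\varepsilon$.

Whenever the prior lies in $\mathcal N$ wpa1, (C.6) now gives
$$\liminf\mathcal R(\mathcal N)\ge1+\frac{\beta^2}{1-\beta^2}\Big(1-C\delta-C\sqrt{C_\delta\varepsilon}\Big).\tag{C.7}$$

In part (i), the bounds (C.2) and (C.4) are $o(m_N)$ for all fixed $\beta$ and $\varepsilon$. Let $\varepsilon\to0$, then $\delta\to0$, and then $\beta\to b$ in (C.7).

In part (ii), choose $\delta$ and then $\varepsilon$ so that the bracket in (C.7) is at least $1/2$. Then choose $\beta>0$ so small that the relevant bound, (C.2) or (C.4), is at most $m_N$. For (C.2) this requires $q>0$. When $q=0$, case (I) cannot occur, because $m_N=o(N)$ and $\liminf m_N\tau>0$. ∎

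### C.4 Proof of Theorem 4.2

Take $\Sigma_0=\frac12(c_1+c_2)I$ and $b=(c_2-c_1)/(c_2+c_1)$. Let the $\lambda_{0i}/\sqrt r$ cycle through the coordinate vectors of $\mathbb R^r$. Then $\mathcal N\subset\Theta$ for large $N$, and $(1-b^2)^{-1}=(c_1+c_2)^2/(4c_1c_2)$. Part (ii) follows from Theorem 4.1(i) and Lemma 2.1(ii).

In part (i), (a) implies (b) and (c) by Theorems 3.1 and 3.2 and Lemma 2.1(i). If (a) fails, Theorem 4.1(ii) along a subsequence shows that (b) fails.

Finally, suppose (c) holds. In a sample of length $2T$, apply the given estimator to each half and carry out step two. By Section B.2, (b) holds for $(N,2T)$, and hence so does (a). Doubling $T$ changes $\tau$ only by a bounded factor, so (a) holds for $(N,T)$. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. *Annals of Statistics* 40.

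Bai, J. and Liao, Y. (2012). Efficient estimation of approximate factor models via regularized maximum likelihood. arXiv:1209.5911.

Bai, J. and Liao, Y. (2013). Statistical inferences using large estimated covariances for panel data and factor models. arXiv:1307.2662.

Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44.

Barigozzi, M. (2023). Quasi maximum likelihood estimation of high-dimensional factor models: a critical review. arXiv:2303.11777.

Barigozzi, M., Fresoli, D. and Ruiz, E. (2026). Mean square errors of factors extracted using principal components, linear projections, and Kalman filter. arXiv:2601.04087.

Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* 36.

Bloomfield, P. and Watson, G. (1975). The inefficiency of least squares. *Biometrika* 62.

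Cai, T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics* 38.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cai, T. and Zhou, H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* 40.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Choi, I. (2012). Efficient estimation of factor models. *Econometric Theory* 28.

Davis, C. and Kahan, W. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7.

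Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. *Journal of Machine Learning Research* 17.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B* 75.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Li, Q., Cheng, G., Fan, J. and Wang, Y. (2018). Embracing the blessing of dimensionality in factor models. *Journal of the American Statistical Association* 113.

Marshall, A. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae* 40.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.

Stock, J. and Watson, M. (2002). Forecasting using principal components from a large number of predictors. *Journal of the American Statistical Association* 97.

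Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
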